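\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\dS}{\,\mathrm{d}S}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bfm}{\mathbf{m}}
\DeclareMathOperator{\divg}{div}

\title{Exact controllability of a soap bubble at low Reynolds number by its surface tension alone:\\ The three-dimensional case}
\author{Claude}
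\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a closed interface separating two Stokes fluids of equal viscosity, in a bounded domain of $\R^3$ or in the whole space. The only control is the surface tension coefficient, a scalar function on the whole interface. If this coefficient may change sign in time, we prove that any smooth bubble, of any genus, can be steered exactly and in any time to any isotopic bubble of the same volume. For positive tensions arbitrarily close to a constant, we prove two local results. From any smooth bubble one can reach exactly a nonempty open set of bubbles, and near a sphere both shape and position are exactly controllable in any time. An explicit spheroid shows that the second result does not extend to all shapes. The control enters through a pseudodifferential operator which degenerates wherever the Gaussian curvature is not positive. We recover ellipticity from its commutators with the linearized dynamics along a suitable trajectory, and conclude with the Nash--Moser theorem.
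\end{abstract}

\tableofcontents

\section{Introduction}

The surface tension of a bubble can be modified by heat, surfactants or electrochemical means. A nonuniform tension makes the bubble migrate~\cite{YGB59}. It also deforms the bubble, an effect that Greenspan proposed as a mechanism for cell division~\cite{Gre77}. We ask which positions and shapes can be obtained in this way. At first sight such a control is very weak: on a flat interface between two unbounded Stokes fluids, a variable tension creates no normal velocity at all (see for instance~\cite[Section~4.2]{MF26}). We show that in dimension~3 the curvature of a closed interface compensates for this.

\subsection{The model}

Let $\Omega$ be either a smooth bounded connected open subset of $\R^3$, or $\R^3$ itself. A \emph{bubble} is a smooth compact connected surface $\Gamma=\partial\Omega^-$, where $\Omega^-$ is open and relatively compact in~$\Omega$. We set $\Omega^+=\Omega\setminus\overline{\Omega^-}$. We write $n$ for the unit normal pointing into $\Omega^+$, $\II=\nabla_\Gamma n$ for the second fundamental form, and $\kappa=-\operatorname{tr}\II$ for the mean curvature. Thus $\II>0$ and $\kappa<0$ on a sphere. Let $\varepsilon(u)$ be the symmetric gradient, $\sigma(u,p)=2\nu\varepsilon(u)-p\I$, and $[\varphi]=\varphi^+-\varphi^-$. The system is
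\begin{equation}\label{mainsys}
\begin{array}{rl}
-\divg\sigma(u,p)=0\quad\text{and}\quad\divg u=0 &\text{in }\Omega^\pm(t),\\[2pt]
u=0 &\text{on }\partial\Omega\text{ (or at infinity)},\\[2pt]
{[u]}=0\quad\text{and}\quad-[\sigma(u,p)]n=\gamma\kappa n+\nabla_\Gamma\gamma &\text{on }\Gamma(t),\\[2pt]
V=u\cdot n &\text{on }\Gamma(t),
\end{array}
\end{equation}
where $V$ is the normal velocity of $\Gamma(t)$. The viscosity $\nu>0$ is the same in both fluids, as in~\cite{Cou22}. The state is the surface $\Gamma(t)$, and the control is the scalar surface tension $\gamma$, whose value at rest is a constant $\mu>0$. This control exerts no net force and no net torque. For the theory of two-fluid problems with constant tension, we refer to the monographs~\cite{DS21,PS16}.

The enclosed volume is conserved. We fix its value, and denote by $\mathcal B$ the set of bubbles having this volume, with the $C^\infty$ topology. A \emph{smooth trajectory} is a solution $(\Gamma(t),\gamma(t))$ of~\eqref{mainsys} which is smooth in space and time on a compact time interval. We also fix an integer $\ell\ge0$ and a number $\eta\in(0,\mu)$, both arbitrary. An \emph{admissible trajectory} is a finite concatenation of smooth trajectories along which
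\begin{equation}\label{admissible}
\|\gamma(t)-\mu\|_{C^\ell(\Gamma(t))}<\eta .
\end{equation}
In particular its tension is positive.

\subsection{Main results}

The first result is global. It involves no smallness, convexity or genericity assumption, but allows the tension to change sign in time.

\begin{theorem}\label{th-global}
Let $T>0$, and let $\Gamma_0,\Gamma_1\in\mathcal B$ be isotopic in $\Omega$. There exists a smooth trajectory of~\eqref{mainsys}, with real-valued tension, such that
\[
\Gamma(0)=\Gamma_0\qquad\text{and}\qquad\Gamma(T)=\Gamma_1 .
\]
The tension has the form $\alpha(t)\tilde\gamma$, where $\alpha(t)\in\R$ and $\tilde\gamma$ satisfies~\eqref{admissible}. Moreover, the trajectory can be kept in any given connected open subset of $\mathcal B$ containing $\Gamma_0$ and $\Gamma_1$.
\end{theorem}

System~\eqref{mainsys} is backward parabolic while $\alpha<0$, so this is a statement on the existence of a trajectory, and not on its stability. We deduce it from the following theorem, in which the tension stays positive.

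\begin{theorem}\label{th-local}
Let $\Gamma_*\in\mathcal B$ be any bubble, $\cO$ a neighborhood of $\Gamma_*$ in $\mathcal B$, and $T>0$. There exist $\tau\in(0,T)$, a neighborhood $\cO_0$ of $\Gamma_*$ and a nonempty open set $\cO_1\subset\mathcal B$ with the following property: every bubble of $\cO_0$ is steered to every bubble of $\cO_1$, in time $\tau$, by an admissible trajectory contained in $\cO$.
\end{theorem}

At an equilibrium we can take $\cO_1=\cO_0$.

\begin{theorem}\label{th-sphere}
Let $\Gamma_s\in\mathcal B$ be a sphere, $\cO$ a neighborhood of $\Gamma_s$ in $\mathcal B$, and $T>0$. There exists a neighborhood $\cO_0$ of $\Gamma_s$ such that every bubble of $\cO_0$ is steered to every bubble of $\cO_0$, in time $T$, by an admissible trajectory contained in $\cO$.
\end{theorem}

In section~\ref{sec-comments} we exhibit a spheroid near which every positive tension shortens the bubble. Hence Theorem~\ref{th-sphere} does not hold at all bubbles, and the last assertion of Theorem~\ref{th-global} is false for positive tensions.

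The starting point of this work is the article of Court~\cite{Cou22}. There, a two-dimensional bubble close to a circle is stabilized at an arbitrary exponential rate, up to translations, and the case of dimension~3 is left open. The jump condition is $-[\sigma]n=\mu\kappa n+g$, where the control $g$ is an unconstrained vector field on the interface. The same control gives approximate controllability of a linearized two-dimensional model with inertia~\cite{Cou23}. In~\eqref{mainsys} we impose $g=(\gamma-\mu)\kappa n+\nabla_\Gamma\gamma$, which is the force that a change of surface tension actually produces.

Three-dimensional Stokes drops have been controlled numerically through the far-field flow~\cite{FB22}, and the translation velocity of a spherical drop under interfacial forcing is known explicitly~\cite{SS16,KYS26}. For passive surfaces in a Stokes flow, approximate controllability from the outer boundary is proved in~\cite{GH16}. For inviscid water waves, small solutions are exactly controllable by an external pressure~\cite{ABH18,Zhu20}. We know of no earlier controllability theorem for the shape of an interface with the surface tension coefficient as the only control.

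\subsection{Method}

System~\eqref{mainsys} reads $V=K_\Gamma\gamma$, where $K_\Gamma$ is a pseudodifferential operator of order $-1$. It is elliptic only where the Gaussian curvature is positive, and even on a convex bubble we cannot exclude a cokernel larger than the constants. So we do not try to invert it. We linearize along a moving trajectory, which gives $\partial_th-Ah=K\beta$, and consider the iterated commutators $K_j$ of $K$ with $\partial_t-A$. Since all operators are scalar, the $K_j$ still have order $-1$. If finitely many of them are jointly surjective onto the functions of zero mean, the linearized control problem has an explicit solution, with a finite loss of derivatives.

This scheme combines known ideas: the criterion of Silverman and Meadows~\cite{SM67}, the choice of generic reference controls in Coron's return method~\cite{Cor92,Son92}, and Gromov's algebraic solvability followed by a Nash--Moser argument~\cite[Section~2.3]{Gro86}. The last one was used for the control of partial differential equations in~\cite{CL14,ACO17}.

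Our main task is to obtain joint surjectivity after starting from an arbitrary bubble. It rests on three facts.
\begin{itemize}
\item A tension applied away from a point bends the surface in any asymptotic direction at that point, unless the surface solves one of a six-parameter family of analytic equations. This gives joint ellipticity.
\item Every closed surface has a strictly convex part. Moving seven tangent planes in this part violates all these equations at once.
\item A function orthogonal to the range of $K$ and to the first Lie brackets is constant, provided that the surface has no open flat piece. This removes the remaining finite-dimensional obstruction.
\end{itemize}

Section~\ref{sec-prelim} introduces the operators and the functional framework. Section~\ref{sec-linear} treats the linearized system near a nondegenerate bubble, and section~\ref{sec-escape} shows that such a bubble can always be reached. The three theorems are proved in section~\ref{sec-nonlinear}. Section~\ref{sec-comments} discusses the sign of the tension and the role of the dimension. The Appendix contains the proofs of the tame estimates and of wellposedness.

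\section{Functional setting and preliminaries}\label{sec-prelim}

After rescaling time we assume $\nu=1$. We denote by $\Psi^d$ the Fr\'echet space of pseudodifferential operators of order $d$ and type $(1,0)$ on a closed surface, and use the standard calculus~\cite[Chapter~7]{Tay11}. All the operators below are classical. The commutator of scalar operators is continuous from $\Psi^d\times\Psi^{d'}$ to $\Psi^{d+d'-1}$. In terms of the principal symbols $a$ and $k$ of its arguments, its principal symbol is $-i\{a,k\}$, where $\{a,k\}=\partial_\xi a\cdot\partial_xk-\partial_xa\cdot\partial_\xi k$.

\subsection{The tension-to-velocity operator}

Throughout, $r=x-y$. The Green matrix of the Stokes system in $\Omega$ is
\[
G(x,y)=E(r)+R(x,y),\qquad E(r)=\frac1{8\pi}\Big(\frac{\I}{|r|}+\frac{r\otimes r}{|r|^3}\Big),
\]
where $R$ is smooth on $\Omega\times\Omega$, and $G(x,y)=G(y,x)^T$. A smooth force $f=-[\sigma]n$ on $\Gamma$ generates the velocity $\int_\Gamma G(\cdot,y)f(y)\dS$, which is continuous, and smooth up to $\Gamma$ from each side (see~\cite{Poz92} for these potentials). For every divergence-free $C^1$ field $v$ we have
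\begin{equation}\label{ibp}
\int_\Gamma(\gamma\kappa n+\nabla_\Gamma\gamma)\cdot v\dS=-\int_\Gamma\gamma\divg_\Gamma v\dS=\int_\Gamma\gamma\;n\cdot\varepsilon(v)n\dS .
\end{equation}
For a unit vector $\bfm$, introduce the stresslet
\begin{equation}\label{stresslet}
\Sigma(x,y,\bfm):=(\bfm\cdot\nabla_y)G(x,y)\bfm=\frac{r}{8\pi|r|^3}\Big(3\frac{(r\cdot\bfm)^2}{|r|^2}-1\Big)+(\bfm\cdot\nabla_y)R(x,y)\bfm .
\end{equation}
By~\eqref{ibp}, the velocity generated by the tension $\gamma$ is
\begin{equation}\label{velocity}
u(x)=\int_\Gamma\Sigma(x,y,n(y))\gamma(y)\dS(y),\qquad x\notin\operatorname{supp}\gamma .
\end{equation}
For the normal component, this formula holds at every $x\in\Gamma$:
\begin{equation}\label{kernel}
K_\Gamma\gamma(x):=u(x)\cdot n(x)=\int_\Gamma n(x)\cdot\Sigma(x,y,n(y))\gamma(y)\dS(y).
\end{equation}
Indeed, $r\cdot n(x)=O(|r|^2)$ on $\Gamma$, so the kernel is integrable. The tangential part at $y$ of $E(r)n(x)$ is bounded, so integrating by parts outside a small disk around $x$ leaves no boundary term in the limit.

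\begin{lemma}\label{lem-symbol}
The operator $K_\Gamma$ belongs to $\Psi^{-1}$, with principal symbol
\begin{equation}\label{symbolK}
k(x,\xi)=-\frac{\II_x(\xi^\perp,\xi^\perp)}{8|\xi|^3},\qquad\xi^\perp:=n\times\xi .
\end{equation}
The operator mapping $\gamma$ to the tangential part of $u_{|\Gamma}$ has order $0$ and principal symbol $i\xi/(4|\xi|)$.
\end{lemma}

\begin{proof}
The principal symbol of such an integral operator is the Fourier transform, on the tangent plane, of the leading part of its kernel (see Appendix~\ref{app-natural}). For $K_\Gamma$ this part is $-\II(z,z)/(16\pi|z|^3)$. In $\R^2$, the transforms of $|z|^{-1}$ and $z\otimes z/|z|^3$ are $2\pi/|\xi|$ and $2\pi\,\xi^\perp\otimes\xi^\perp/|\xi|^3$. This gives~\eqref{symbolK}. It also shows that $f\mapsto u_{|\Gamma}$ has principal symbol
\begin{equation}\label{symbolS}
\frac1{4|\xi|}\Big(\I+\frac{\xi^\perp\otimes\xi^\perp}{|\xi|^2}\Big).
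\end{equation}
Applying this matrix to $i\xi$ gives the second assertion.
\end{proof}

Up to a constant factor, \eqref{symbolK} is also the symbol of the Neumann--Poincar\'e operator~\cite{MR20}.

\subsection{Change of variables}

Fix a reference bubble $M$. Near $M$ we use the coordinates $(y,s)\in M\times(-\delta,\delta)$ of the point $y+\varrho(y,s)n(y)$, where $\varrho$ is defined by
\[
s=\int_0^{\varrho}\det(\I+\varrho'\,\II_y)\,\mathrm d\varrho' .
\]
In these coordinates the Lebesgue measure is $\mathrm dS(y)\,\mathrm ds$. For $q\in C^\infty(M)$ with $|q|<\delta$, let $\Gamma_q$ be the graph $\{s=q(y)\}$, let $X_q:M\to\Gamma_q$ be its parameterization, and $J_q$ the area factor. The functions $q$ of zero mean form a chart of $\mathcal B$ around $M$. We identify functions on $\Gamma_q$ and on $M$ through $X_q$. Since $\partial_tq=J_qV$, system~\eqref{mainsys} becomes
\begin{equation}\label{chartsys}
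\partial_tq=\cK(q)\gamma,\qquad\cK(q):=J_qK_{\Gamma_q}.
\end{equation}
The principal symbol of $\cK(q)$ is a positive multiple of that of $K_{\Gamma_q}$. We set
\[
A(q,\gamma)h:=D\cK(q)[h]\gamma .
\]
Scalar products and adjoints are those of $L^2(M)$, and $\Pi$ is the orthogonal projection onto the constants. By incompressibility, $\Pi\cK(q)=0$ for all $q$, and therefore $\Pi A(q,\gamma)=0$.

\subsection{Tame estimates and wellposedness}

We write $M_\tau=[0,\tau]\times M$, and use the terminology of~\cite{Ham82a}. The spaces $C^\infty(M)$ and $C^\infty(M_\tau)$ are tame Fr\'echet spaces, and so are their subspaces of functions with zero mean on $M$. We use the following form of the Nash--Moser theorem~\cite[Part~III, Theorems~1.1.1 and~1.1.3].

\begin{theorem}[Nash--Moser]\label{th-NM}
Let $\mathcal P$ be a smooth tame map from an open subset of a tame Fr\'echet space to a tame Fr\'echet space. If $D\mathcal P$ has a smooth tame family of right inverses, then $\mathcal P$ is an open map. If these are two-sided inverses, then $\mathcal P$ is locally invertible, with smooth tame local inverses.
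\end{theorem}

We derive tame estimates from invariance under reparameterization, an idea used for Stokes drops in~\cite{GP97}. For this purpose we regard our operators as depending also on the embedding $\iota:M\to\Omega$ of the reference bubble. Their parameters, such as $\ba=(\iota,q,\gamma)$, are then tuples of scalar functions on $M$.

\begin{definition}\label{def-natural}
Let $\mathcal T$ be a smooth map from an open subset of $C^\infty(M;\R^p)$ to $\Psi^d$ or to $\mathcal L(H^d,H^{d'})$. We call it a \emph{natural family} if the following two properties hold.
\begin{itemize}
\item[(a)] $\mathcal T(\ba\circ\psi)(f\circ\psi)=(\mathcal T(\ba)f)\circ\psi$ for all diffeomorphisms $\psi$ of $M$ close to the identity.
\item[(b)] For each $\ba_0$ and each continuous seminorm $|\cdot|$ of the target, there are a neighborhood of $\ba_0$ and an integer $\ell_0$, both independent of $j$, such that on this neighborhood
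\[
|D^j\mathcal T(\ba)[\bb_1,\dots,\bb_j]|\le C_j\|\bb_1\|_{C^{\ell_0}}\cdots\|\bb_j\|_{C^{\ell_0}}\qquad\text{for all }j\ge0 .
\]
\end{itemize}
\end{definition}

By the Leibniz rule, sums, products and commutators of natural families are natural, with the orders given by the calculus. The same holds for adjoints and for $\Pi$, both taken with respect to the area measure of $\iota$, and for $(\ba,\bb)\mapsto D\mathcal T(\ba)[\bb]$. If a natural family is invertible between two Sobolev spaces, its inverse is natural too, since the derivatives of $\mathcal T^{-1}$ are sums of products of $\mathcal T^{-1}$ and of derivatives of $\mathcal T$. The next three statements are proved in the Appendix.

\begin{proposition}\label{prop-natural}
The families $\cK$ and $A$ are natural, with values in $\Psi^{-1}$ and $\Psi^1$ respectively. The principal symbol of $A(q,\gamma)$ is
\begin{equation}\label{symbolA}
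a(x,\xi)=-\tfrac14\gamma|\xi|_{\Gamma_q}-iU\cdot\xi ,
\end{equation}
where $U$ is the component along $M$, in the coordinates $(y,s)$, of the velocity $u_{|\Gamma_q}$.
\end{proposition}

\begin{lemma}\label{lem-tame}
Let $\mathcal T$ be a natural family with values in $\mathcal L(H^d,L^2)$, where $d\ge0$ is an integer. Then $(\ba,f)\mapsto\mathcal T(\ba)f$ is a smooth tame map, both for smooth functions on $M$ and for smooth functions on $M_\tau$, with $t$ as a parameter.
\end{lemma}

\begin{proposition}\label{prop-wp}
Let $\gamma\in C^\infty(M_T)$ be positive. For every sufficiently small $\tau>0$, equation~\eqref{chartsys} has a unique solution $q\in C^\infty(M_\tau)$ with $q(0)=0$. For all initial data and tensions close to $0$ and $\gamma$ in $C^\infty$, the solution also exists on $[0,\tau]$ and depends smoothly on them.
\end{proposition}

\section{On the linearized system}\label{sec-linear}

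Given a smooth pair $(q,\gamma)$ on $M_\tau$, not necessarily a solution of~\eqref{chartsys}, we put $A=A(q(t),\gamma(t))$ and $\cD=\partial_t-A$. We define
\begin{equation}\label{defKj}
K_0(t)=\cK(q(t)),\qquad K_{j+1}=[\cD,K_j]=\frac{\mathrm dK_j}{\mathrm dt}-[A,K_j].
\end{equation}
Each $K_j(t)$ belongs to $\Psi^{-1}$ and satisfies $\Pi K_j=0$. It is a natural family whose parameters are $\iota$ and finitely many time derivatives of $(q,\gamma)$ at time $t$. The principal symbols satisfy
\begin{equation}\label{recsymbol}
k_{j+1}=\partial_tk_j+i\{a,k_j\}.
\end{equation}
For $m\ge1$ we introduce
\[
Q_m(t)=\Pi+\sum_{j=0}^mK_j(t)K_j(t)^*\ \in\Psi^{-2}.
\]

\subsection{An explicit solution of the linear control problem}

\begin{proposition}\label{prop-linear}
Fix $m\ge1$, and let $(q,\gamma)$ range over the open set of pairs for which $Q_m(t):L^2\to H^2$ is invertible for all $t\in[0,\tau]$. For all smooth $f,h_0,h_\tau$ with zero mean on $M$, the problem
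\begin{equation}\label{linpb}
\cD h-K_0\beta=f,\qquad h(0)=h_0,\qquad h(\tau)=h_\tau
\end{equation}
has a smooth solution $(h,\beta)$ with $\Pi h=0$. This solution is linear in $(f,h_0,h_\tau)$, and is a smooth tame function of $(q,\gamma,f,h_0,h_\tau)$.
\end{proposition}

\begin{proof}
Starting from $h_0$ and $h_\tau$, the relations $\partial_t^{l+1}h=\partial_t^l(Ah+f)$, $0\le l<m$, determine time derivatives up to order $m$ at $t=0$ and at $t=\tau$. They all have zero mean. Let $h^\flat$ be the Hermite polynomial in $t$ having these values and derivatives. Then $f^\sharp:=f-\cD h^\flat$ has zero mean, and its time derivatives of order less than $m$ vanish at both ends.

Set $w=Q_m^{-1}f^\sharp$ and $w_j=K_j^*w$. Applying $\Pi$ to $Q_mw=f^\sharp$ gives $\Pi w=0$, hence $f^\sharp=\sum_jK_jw_j$. Iterating the identity $K_j=\cD K_{j-1}+K_{j-1}(-\cD)$, we get
\[
K_j=\cD\sum_{l=0}^{j-1}K_{j-1-l}(-\cD)^l+K_0(-\cD)^j .
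\]
Therefore the functions
\[
h=h^\flat+\sum_{j=1}^m\sum_{l=0}^{j-1}K_{j-1-l}(-\cD)^lw_j,\qquad\beta=-\sum_{j=0}^m(-\cD)^jw_j
\]
satisfy $\cD h-K_0\beta=f$. The double sum involves at most $m-1$ time derivatives of $f^\sharp$, so it vanishes at $t=0$ and $t=\tau$. Finally, the construction uses only time derivatives, traces, Hermite interpolation, and the natural families $A$, $K_j$, $K_j^*$ and $Q_m^{-1}$. It is smooth tame by Lemma~\ref{lem-tame}.
\end{proof}

\subsection{Two properties of the first brackets}

In this subsection and the next one, $K=\cK(0)=K_M$. For $\beta\in C^\infty(M)$ we define
\[
C_\beta:=D\cK(0)[K\beta]-[A(0,\beta),K]\ \in\Psi^{-1}.
\]
This operator is linear in $\beta$. We denote its principal symbol by $c_\beta$.

Let $\Theta$ be the six-dimensional manifold of triples $\theta=(x,\mathbf n,e)$, where $x\in\Omega$ and $\mathbf n,e$ are orthonormal. For $y\in\Omega\setminus\{x\}$ and $\bfm\in\mathbb S^2$, put
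\[
F_\theta(y,\bfm)=\mathbf n\cdot(e\cdot\nabla_x)^2\Sigma(x,y,\bfm).
\]
These functions depend on $\Omega$, but not on the bubble.

\begin{definition}
A bubble $\Gamma$ is \emph{nondegenerate} if it satisfies the following two conditions.
\begin{itemize}
\item[(H1)] For each $x\in\Gamma$ and each unit tangent vector $e$ with $\II_x(e,e)=0$, there exists $y\in\Gamma\setminus\{x\}$ such that $F_{(x,n(x),e)}(y,n(y))\ne0$.
\item[(H2)] The set where $\II\ne0$ is dense in $\Gamma$.
\end{itemize}
\end{definition}

Condition (H1) is open in $\mathcal B$, by compactness of the unit tangent bundle.

\begin{lemma}\label{lem-elliptic}
Assume that $M$ satisfies \emph{(H1)}. If $|\xi|=1$ and $k(x,\xi)=0$, then $c_\beta(x,\xi)\neq0$ for some $\beta\in C^\infty(M)$.
\end{lemma}

\begin{proof}
Put $e=\xi^\perp$, so that $\II_x(e,e)=0$. Take $\beta$ vanishing near $x$, and let $u$ be the velocity it generates. This field is smooth near $x$ in $\R^3$, and $u=U+(K\beta)n$ on $M$. By~\eqref{symbolA}, the principal symbol of $A(0,\beta)$ is $-iU\cdot\xi$ near $x$. Let $k^t$ be the principal symbol of $\cK(tK\beta)$, and let $\psi_t$ be the flow of $U$. Then
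\[
c_\beta(x,\xi)=\big(\partial_tk^t{}_{|t=0}+\{U\cdot\xi,k\}\big)(x,\xi)=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}k^t(\psi_t(x),\xi_t),\qquad\xi_t:=\xi\circ\mathrm d\psi_t(x)^{-1}.
\]
Let $z$ be the geodesic of $M$ with $z(0)=x$ and $z'(0)=e$. As a curve in $\R^3$ it satisfies $z''(0)=0$. The curve
\[
z_t:=X_{tK\beta}\circ\psi_t\circ z=z+t\,u\circ z+O(t^2)
\]
lies on $\Gamma_{tK\beta}$, and $z_t'(0)$ spans the kernel of $\xi_t$. By~\eqref{symbolK},
\[
k^t(\psi_t(x),\xi_t)=\lambda_t\;n_t\cdot z_t''(0),
\]
where $n_t$ is the normal at $z_t(0)$, $\lambda_t$ is smooth and $\lambda_0=1/8$. Now $z_t''(0)=t(e\cdot\nabla)^2u(x)+O(t^2)$. With~\eqref{velocity} we obtain
\[
c_\beta(x,\xi)=\frac18\int_MF_{(x,n(x),e)}(y,n(y))\,\beta(y)\dS(y).
\]
It remains to choose $\beta\ge0$ concentrated near the point given by (H1).
\end{proof}

Let $\phi$ be a smooth real function with $K^*\phi=0$. Since $\phi$ is orthogonal to the range of $K$, we have
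\begin{equation}\label{omega}
\omega_\phi(\beta,\beta'):=\langle\phi,C_\beta\beta'\rangle=\big\langle\phi,\;D\cK(0)[K\beta]\beta'-D\cK(0)[K\beta']\beta\big\rangle .
\end{equation}

\begin{lemma}\label{lem-bracket}
Assume that $M$ satisfies \emph{(H2)}, and let $\phi\in C^\infty(M)$ be real with $K^*\phi=0$. Suppose that $\omega_\phi(\beta,\beta')=0$ for all smooth $\beta,\beta'$ orthogonal to some finite-dimensional subspace of $C^\infty(M)$. Then $\phi$ is constant.
\end{lemma}

\begin{proof}
\textbf{Step 1: the adjoint flow.} Let $v$ be the velocity generated by the force $\phi n$ on $M$. As $v$ is continuous, $[\partial_jv]=n_jw$ for some vector field $w$. Incompressibility gives $w\cdot n=0$, and the absence of tangential force then gives $w=0$. Thus $v$ is $C^1$, with locally Lipschitz gradient. Next, $[\partial_j\partial_lv]=n_jn_lw'$ for some $w'$, and $\nabla\divg v=0$ gives $w'\cdot n=0$. Consequently the expansion
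\begin{equation}\label{twosided}
n(y)\cdot\varepsilon(v)(y+\varrho n(y))\,n(y)=c(y)\varrho+O(\varrho^2)
\end{equation}
holds for both signs of $\varrho$, with the same smooth real function $c$. There is no constant term, because $n\cdot\varepsilon(v)n=K^*\phi=0$ on $M$ by~\eqref{ibp} and the symmetry of $G$. For the same reason, $\zeta:=\varepsilon(v)n$ is a tangent field on $M$.

\textbf{Step 2: a shape derivative.} Fix $h,\beta\in C^\infty(M)$, and extend $\phi$ and $\beta$ independently of the coordinate $s$. Let $u_t$ be the velocity generated by the tension $\beta$ on $\Gamma_{th}$. It converges locally uniformly to $u_0$ as $t\to0$. The divergence theorem between $M$ and $\Gamma_{th}$ gives
\[
\langle\phi,\cK(th)\beta\rangle=\int_M\int_0^{th(y)}u_t\cdot\nabla\phi\,\mathrm ds\dS+\int_M\phi\,u_t\cdot n\dS .
\]
The first term is $t\int_Mh\,u_0\cdot\nabla_M\phi\dS+o(t)$. By the symmetry of $G$ and~\eqref{ibp}, the second one equals $\int_{\Gamma_{th}}\beta\,n_t\cdot\varepsilon(v)n_t\dS$, where $n_t=n-t\nabla_Mh+O(t^2)$ is the normal of $\Gamma_{th}$. By~\eqref{twosided} this is
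\[
t\int_M\beta\,(ch-2\zeta\cdot\nabla_Mh)\dS+O(t^2).
\]
Therefore
\[
\langle\phi,D\cK(0)[h]\beta\rangle=\langle h,L\beta\rangle,\qquad L\beta:=2\divg_M(\beta\zeta)+u_0\cdot\nabla_M\phi+c\beta .
\]

\textbf{Step 3: symbols.} We now have $\omega_\phi(\beta,\beta')=\langle\beta,(K^*L-L^*K)\beta'\rangle$. The assumption implies that $K^*L-L^*K$ is smoothing, so the principal symbol of $K^*L$ is real. At order $0$ this symbol is $2ik\,\zeta\cdot\xi$, which must then vanish. At a point where $\II\ne0$, the function $k(x,\cdot)$ vanishes on at most two lines, so $\zeta=0$ there. By (H2), $\zeta=0$ everywhere.

Hence $L$ has order $0$. By Lemma~\ref{lem-symbol}, the principal symbol of $K^*L$, now of order $-1$, is
\[
k(x,\xi)\Big(c(x)+\frac{i\,\xi\cdot\nabla_M\phi}{4|\xi|}\Big).
\]
It is real too, and the same argument yields $\nabla_M\phi=0$. Since $M$ is connected, $\phi$ is constant.
\end{proof}

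\subsection{Choice of the reference tension}

We consider tensions that are polynomial in time,
\begin{equation}\label{polytension}
\gamma(t)=\mu+\sum_{j\ge1}\frac{t^j}{j!}\gamma_j,\qquad\gamma_j\in C^\infty(M),
\end{equation}
together with the solution of~\eqref{chartsys} such that $q(0)=0$. Whatever the size of the $\gamma_j$, this is an admissible trajectory on a short time interval, by Proposition~\ref{prop-wp}.

\begin{proposition}\label{prop-jets}
If $M$ satisfies \emph{(H1)}, there are a tension~\eqref{polytension} and an integer $m\ge1$ such that $k_0,\dots,k_m$ have no common zero for small $t$. If $M$ is nondegenerate, they can be chosen such that $Q_m(t):L^2\to H^2$ is invertible for small $t$.
\end{proposition}

\begin{proof}
Both properties are open, so it suffices to obtain them at $t=0$. We claim that for $j\ge1$
\begin{equation}\label{triangular}
K_{j+1}(0)=C_{\gamma_j}+R_j,
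\end{equation}
where $R_j$ and $K_0(0),\dots,K_j(0)$ depend only on $\gamma_1,\dots,\gamma_{j-1}$. Indeed, by induction on~\eqref{defKj},
\[
K_{j+1}-K_0^{(j+1)}+[A^{(j)},K_0]
\]
is a noncommutative polynomial in the time derivatives $K_0^{(l)}$, $l\le j$, and $A^{(l)}$, $l\le j-1$. By~\eqref{chartsys}, the derivatives $q^{(l)}(0)$ with $l\le j$ depend only on $\gamma_1,\dots,\gamma_{j-1}$. Up to terms having the same dependence,
\[
q^{(j+1)}(0)=K\gamma_j,\qquad K_0^{(j+1)}(0)=D\cK(0)[K\gamma_j],\qquad A^{(j)}(0)=A(0,\gamma_j).
\]
This proves the claim.

By Lemma~\ref{lem-elliptic}, the set $\{k=0,\ |\xi|=1\}$ is covered by finitely many compact sets $Z_1,\dots,Z_p$ such that, for suitable functions $\beta_j$, the symbol $c_{\beta_j}$ has no zero on $Z_j$. We choose $\gamma_j=\lambda_j\beta_j$ successively for $j=1,\dots,p$. By~\eqref{triangular}, if $\lambda_j$ is large enough then $k_{j+1}(0)$ has no zero on $Z_j$. This proves the first assertion, with $m=p+1$.

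The operator $Q_m(0)$ is now elliptic and self-adjoint. Its kernel
\[
\cN_m=\{\phi\ :\ \Pi\phi=0,\ K_j(0)^*\phi=0\text{ for }0\le j\le m\}
\]
is a finite-dimensional space of smooth functions, which depends only on $\gamma_1,\dots,\gamma_{m-1}$. Assume (H2), and suppose that $\cN_m$ contains a real function $\phi\ne0$. Lemma~\ref{lem-bracket} provides $\beta$ with $C_\beta^*\phi\ne0$. By~\eqref{triangular}, one of the choices $\gamma_m=0$ and $\gamma_m=\beta$ gives $K_{m+1}(0)^*\phi\ne0$, so that $\dim\cN_{m+1}<\dim\cN_m$. After finitely many such steps $Q_m(0)$ is injective. Being elliptic and self-adjoint, it is then invertible from $L^2$ onto $H^2$.
\end{proof}

\section{Reaching a nondegenerate bubble}\label{sec-escape}

\begin{proposition}\label{prop-escape}
Let $\cO$ be a neighborhood of a bubble $\Gamma_*\in\mathcal B$. There is an admissible trajectory in $\cO$, of arbitrarily short duration, from $\Gamma_*$ to a nondegenerate bubble.
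\end{proposition}

\begin{proof}
\textbf{Step 1: a negligible set.} For fixed $\theta=(x,\mathbf n,e)$, the function $F_\theta$ is real analytic on the connected manifold $(\Omega\setminus\{x\})\times\mathbb S^2$, because solutions of the homogeneous Stokes system are analytic. It is not identically zero. Indeed, the singular part of $\Sigma$ is $\frac1{8\pi}r\,(\bfm\cdot\nabla)^2|r|^{-1}$, which gives
\[
F_\theta(x-\varrho\mathbf n,\mathbf n)=-\frac3{2\pi\varrho^4}+O(1)\qquad\text{as }\varrho\to0^+ .
\]
Hence $F_\theta$ vanishes to finite order at each of its zeros $z=(y,\bfm)$. In a countable atlas, every zero $(\theta,z)$ of $F$ thus belongs to one of the countably many hypersurfaces $\{\partial_z^\alpha F=0,\ \nabla_z\partial_z^\alpha F\ne0\}$. It follows that the set
\[
\{(\theta,z_1,\dots,z_7)\ :\ y_i\ne x\text{ and }F_\theta(z_i)=0\text{ for }i=1,\dots,7\}
\]
is contained in countably many manifolds of dimension $6+7\cdot4=34$. Its projection $\mathcal Z$ on the $35$-dimensional manifold $(\Omega\times\mathbb S^2)^7$ has measure zero.

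\textbf{Step 2: condition (H1).} Take $M=\Gamma_*$. The open set where $\II$ is positive definite is nonempty, since it contains any point of $M$ farthest from the origin. Choose seven distinct points $\bar y_1,\dots,\bar y_7$ in it. The linear map
\[
C^\infty(M)\ni\beta\longmapsto\big(K_M\beta(\bar y_i),\,\mathrm d(K_M\beta)(\bar y_i)\big)_{1\le i\le7}\in\R^{21}
\]
is onto. Otherwise, some nonzero distribution $\phi$ supported in these points would satisfy $K_M^*\phi=0$. As $K_M$ is elliptic near them, $\phi$ would be smooth, which is absurd. Choose $\beta_1,\dots,\beta_{21}$ whose images form a basis.

For small $\lambda\in\R^{21}$, let $q^\lambda$ solve~\eqref{chartsys} with $q^\lambda(0)=0$ and tension $\mu+\sum_l\lambda_l\beta_l$. At $\lambda=0$ we have $\partial_{\lambda_l}q^\lambda(t)=tK_M\beta_l+O(t^2)$. Fix a small $t>0$. Then
\[
(\lambda,y_1,\dots,y_7)\longmapsto\big(y_i,\,q^\lambda(t,y_i),\,\mathrm d_yq^\lambda(t,y_i)\big)_{1\le i\le7}
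\]
is a local diffeomorphism near $(0,\bar y_1,\dots,\bar y_7)$. The data $(y,q,\mathrm dq)$ are local coordinates for the point and the normal of a graph, that is, on $\Omega\times\mathbb S^2$. Since $\mathcal Z$ has measure zero, there are arbitrarily small $\lambda$ for which $\Gamma':=\Gamma_{q^\lambda(t)}$ contains seven points $y_i'$ such that $\II>0$ at each of them and $(y_i',n(y_i'))_i\notin\mathcal Z$. A point $x\in\Gamma'$ where $\II_x(e,e)=0$ differs from all the $y_i'$. By the definition of $\mathcal Z$, the bubble $\Gamma'$ satisfies (H1).

\textbf{Step 3: condition (H2).} Take now $M=\Gamma'$, and follow the trajectory given by the first part of Proposition~\ref{prop-jets}. Choose $\tau$ so small that, on $[0,\tau]$, condition (H1) persists and $k_0,\dots,k_m$ have no common zero. Let $W$ be a nonempty open subset of $M$. The set of times at which the second fundamental form of $\Gamma(t)$ vanishes over $W$ is closed. If it contained an open interval $I$, then $k_0$ would vanish over $I\times W$, and so would all the $k_j$ by~\eqref{recsymbol}. Hence this set has empty interior. Letting $W$ run through a countable basis, Baire's theorem gives a time $t\in(0,\tau)$ at which (H2) holds.
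\end{proof}

\section{Exact controllability of the nonlinear system}\label{sec-nonlinear}

\subsection{Proof of Theorem~\ref{th-local}}

We may assume that $\cO$ is open. By Proposition~\ref{prop-escape}, an admissible trajectory in $\cO$ leads from $\Gamma_*$ to a nondegenerate bubble, in time less than $T/2$. We take this bubble as the reference $M$. Let $(\bar q,\bar\gamma)$ be the trajectory given by Proposition~\ref{prop-jets}. Choose $\tau'<T/2$ such that, on $[0,\tau']$, it is admissible, it stays in $\cO$, and $Q_m(t)$ is invertible. Consider
\[
\mathcal P(q,\gamma)=\big(\partial_tq-\cK(q)\gamma,\ q(0),\ q(\tau')\big),
\]
where $q$ and the three components of $\mathcal P$ have zero mean on $M$. We restrict $\mathcal P$ to a neighborhood of $(\bar q,\bar\gamma)$ in which~\eqref{admissible} holds, $\Gamma_{q(t)}\in\cO$, and $Q_m(t)$ is invertible.

This map is smooth tame by Lemma~\ref{lem-tame}, and Proposition~\ref{prop-linear} gives a smooth tame family of right inverses of its derivative. By Theorem~\ref{th-NM}, its image contains a neighborhood of $(0,0,\bar q(\tau'))$. In particular it contains $(0,q_0,q_1)$ for all $q_0$ near $0$ and all $q_1$ near $\bar q(\tau')$. So every bubble in a neighborhood $\cO'$ of $M$ is steered to every bubble in a nonempty open set $\cO_1$, by an admissible trajectory in $\cO$.

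Finally, apply the continuous dependence of Proposition~\ref{prop-wp} to the two smooth pieces leading from $\Gamma_*$ to $M$. It shows that the same tensions, read in the corresponding charts, steer a whole neighborhood $\cO_0$ of $\Gamma_*$ into $\cO'$, along admissible trajectories in $\cO$. Concatenation completes the proof.\qed

\subsection{Proof of Theorem~\ref{th-global}}

Let $\cO\subset\mathcal B$ be open and connected. Call two bubbles of $\cO$ equivalent if they are joined by a finite chain of smooth admissible trajectories in $\cO$, each run forward or backward. In Theorem~\ref{th-local}, all the bubbles of $\cO_0$ can be steered to one and the same bubble, so they are equivalent. The equivalence classes are therefore open, and there is only one.

System~\eqref{mainsys} is linear in $\gamma$ for a fixed interface. Hence, if $(\Gamma(t),\gamma(t))$ is a smooth trajectory and $\vartheta$ is a smooth function with values in its time interval, then
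\[
\big(\Gamma(\vartheta(t)),\ \vartheta'(t)\,\gamma(\vartheta(t))\big)
\]
is a smooth trajectory too. Given a chain from $\Gamma_0$ to $\Gamma_1$, we run through its pieces on consecutive subintervals of $[0,T]$, using monotone functions $\vartheta$ that are constant near the endpoints. The result is a smooth trajectory in $\cO$, and its tension has the announced form.

It remains to check that two isotopic bubbles of $\mathcal B$ lie in the same component of $\mathcal B$. Let $(S_\lambda)_{0\le\lambda\le1}$ be a smooth path of bubbles joining them, along which the volume may vary. If $\Omega=\R^3$, we correct the volume by dilations. Otherwise, choose positive densities $\rho_\lambda$ on $\overline\Omega$, smooth in all variables, with $\rho_0=\rho_1=1$, with total mass $|\Omega|$, and whose mass inside $S_\lambda$ is the prescribed volume. These conditions are convex and can be met locally in $\lambda$, hence globally by a partition of unity. Moser's construction~\cite{Mos65}, with the vector field obtained from a Neumann problem, gives a smooth family of diffeomorphisms $\chi_\lambda$ of $\overline\Omega$ with Jacobian $\rho_\lambda$ and $\chi_0=\chi_1=\mathrm{Id}$. Then $\chi_\lambda(S_\lambda)$ is the required path in $\mathcal B$.\qed

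\subsection{Proof of Theorem~\ref{th-sphere}}

Here time cannot be reversed. We use the ellipticity of $K_{\Gamma_s}$ to reduce the problem to finite dimension, where the following result applies.

\begin{lemma}[Sussmann]\label{lem-Sussmann}
Let $f_0,\dots,f_p$ be smooth vector fields near the origin of a finite-dimensional space, with $f_0(0)=0$. Assume that the vectors $f_i(0)$ and $[f_i,f_j](0)$, $1\le i,j\le p$, span this space. Then, for all $T,\epsilon>0$, the points reached from $0$ in time $T$ by $\dot z=f_0(z)+\sum_i\alpha_i(t)f_i(z)$, with piecewise constant controls $|\alpha_i|\le\epsilon$, form a neighborhood of $0$. So do the points that can be steered to $0$ in this way.
\end{lemma}

This is the case $\theta=1$ of Sussmann's sufficient condition~\cite{Sus87}, see also~\cite[Section~3.4]{Cor07}: every bad bracket other than $f_0$ has length at least~$3$, while shorter brackets span. Piecewise constant controls suffice because they approximate measurable ones, and because by Krener's theorem~\cite{Kre74} they steer an open set of nearby points to any given point in a short time. The last assertion follows by reversing time.

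\medskip
\noindent\textbf{Step 1: a feedback transformation.} Take $M=\Gamma_s$ and $K=\cK(0)$. This operator is elliptic, so $\ker K$ and $\cN:=\ker K^*\cap\ker\Pi$ are finite-dimensional spaces of smooth functions. Moreover $K1=0$, since a constant tension on a sphere is balanced by a pressure jump. Let $P$ be the orthogonal projection onto $\cN$, and let $\cR=\{w\in C^\infty(M):Pw=\Pi w=0\}$. The operator
\[
Q(q)=(\I-P)\cK(q)\cK(q)^*(\I-P)+P+\Pi
\]
is elliptic, self-adjoint and injective at $q=0$. For $q$ near $0$ it is thus invertible from $L^2$ onto $H^2$, and by ellipticity from each $H^s$, $s\ge0$, onto $H^{s+2}$. Its inverse is smooth in $q$. Set $B(q)=\cK(q)^*(\I-P)Q(q)^{-1}$. For $w\in\cR$, both $P$ and $\Pi$ annihilate $Q(q)^{-1}w$, and therefore $(\I-P)\cK(q)B(q)w=w$. We choose
\begin{equation}\label{feedback}
\gamma=\mu+B(q)\big(w-\mu(\I-P)\cK(q)1\big),
\end{equation}
where $w(t)\in\cR$ is the new control. This tension tends to $\mu$ in $C^\infty$ as $(q,w)\to0$. Equation~\eqref{chartsys} becomes
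\begin{equation}\label{reduced}
\partial_tq=f_0(q)+f_w(q),\qquad f_w(q):=w+P\cK(q)B(q)w,
\end{equation}
where the drift $f_0$ is smooth, takes values in $\cN$, and vanishes at $q=0$. So $\partial_t(\I-P)q=w$, and $Pq$ solves an ordinary differential equation.

\medskip
\noindent\textbf{Step 2: brackets.} For $w,w'\in\cR$, put $\beta=B(0)w$ and $\beta'=B(0)w'$. Since $PK=0$, we have $f_w(0)=w=K\beta$ and
\[
[f_w,f_{w'}](0)=P\big(D\cK(0)[K\beta]\beta'-D\cK(0)[K\beta']\beta\big).
\]
The scalar product of this bracket with $\phi\in\cN$ is $\omega_\phi(\beta,\beta')$. Every smooth $\beta$ orthogonal to $\ker K$ arises in this way, from $w=K\beta$. By Lemma~\ref{lem-bracket}, the brackets span $\cN$. Choose a finite-dimensional subspace $\cR_0\subset\cR$ such that the brackets with $w,w'\in\cR_0$ already span $\cN$. For controls with values in $\cR_0$, the space $\cR_0\oplus\cN$ is invariant under~\eqref{reduced}, and Lemma~\ref{lem-Sussmann} applies to the restricted system.

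\medskip
\noindent\textbf{Step 3: conclusion.} Let $q_0$ be small, with zero mean. On $[0,T/4]$ we apply the constant control $w=-\frac4T(\I-P)q_0$. Then $q(T/4)\in\cN$. By continuous dependence for the equation of $Pq$, this trajectory tends to $0$ as $q_0\to0$. If $q_0$ is small enough, Lemma~\ref{lem-Sussmann} steers $q(T/4)$ to $0$ during $[T/4,T/2]$. The same construction, starting from a small target $q_1$ at time $T$ and solving the ordinary differential equations backward, steers $0$ to $q_1$ during $[T/2,T]$. If we take first $\epsilon$, and then $q_0$ and $q_1$, small enough, the whole trajectory is admissible and stays in $\cO$.\qed

\begin{remark}
When $\cN=\{0\}$, formula~\eqref{feedback} with $w=-\lambda(q-q_1)$ is a stationary feedback law whose closed loop is exactly $\partial_tq=-\lambda(q-q_1)$. For any $\lambda>0$, it locally stabilizes any bubble $\Gamma_{q_1}$ close enough to the sphere, at rate $\lambda$ and with positive tension. This is the case when $\Omega=\R^3$. Indeed, on the unit sphere the kernel~\eqref{kernel} is $\frac1{8\pi}\big(\frac38|r|-\frac1{2|r|}\big)$. By the Funk--Hecke formula, its eigenvalue on the spherical harmonics of degree $l$ is $-\frac{l(l+1)}{(2l-1)(2l+1)(2l+3)}$.
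\end{remark}

\section{Comments on the sign of the tension and on the dimension}\label{sec-comments}

Positivity of the tension is already an obstruction for a moderately elongated bubble.

\begin{proposition}\label{prop-spheroid}
Let $\Omega=\R^3$. The spheroid $\{x_1^2/3+x_2^2+x_3^2=1\}$ has a neighborhood in which the width of the bubble in the direction $x_1$ strictly decreases along every smooth trajectory with positive tension.
\end{proposition}

\begin{proof}
On a strictly convex bubble, let $x^\pm$ be the points where $n=\pm e_1$. By~\eqref{kernel}, the time derivative of the width is
\[
V(x^+)+V(x^-)=\int_\Gamma\Lambda\gamma\dS,\qquad\Lambda(y):=e_1\cdot\big(\Sigma(x^+,y,n(y))-\Sigma(x^-,y,n(y))\big).
\]
On the spheroid write $y_1=\sqrt3\,c$, and $s=\frac{1+c}{1-c}\in(0,\infty)$. For $r=x^+-y$ one finds
\[
r\cdot e_1=\sqrt3(1-c),\qquad|r|^2=(1-c)^2(s+3),\qquad\frac{(r\cdot n(y))^2}{|r|^2}=\frac{3(s+1)^2}{(s^2+10s+1)(s+3)} .
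\]
The contribution of $x^-$ is obtained by changing $s$ into $1/s$. Thus~\eqref{stresslet} gives
\[
\Lambda=-\frac{\sqrt3\,(s+1)^2}{32\pi(s^2+10s+1)}\big(\varphi(s)+\varphi(1/s)\big),\qquad\varphi(s):=\frac{s^3+4s^2+13s-6}{(s+3)^{5/2}} .
\]
The function $\varphi$ is increasing, since $2(s+3)^{7/2}\varphi'(s)=s^3+14s^2+9s+108$. Moreover $\varphi(1/2)>0$, and $\varphi(2)+\varphi(0)=44\cdot5^{-5/2}-6\cdot3^{-5/2}>0$. So $\varphi(s)+\varphi(1/s)>0$ both for $1\le s\le2$ and for $s\ge2$. Hence $\Lambda<0$ on the spheroid minus its two tips.

For nearby bubbles, strict convexity gives $\Lambda\le C-(C|y-x^\pm|)^{-1}$ near $x^\pm$, with a uniform constant $C$. Away from these points, $\Lambda<0$ by continuity.
\end{proof}

We close with two further comments.
\begin{itemize}
\item Our mechanism has no counterpart in dimension~2. There the singular part of the stresslet is $\frac{r}{4\pi|r|^2}\big(2(r\cdot\bfm)^2/|r|^2-1\big)$. On a smooth curve the kernel of $K_\Gamma$ is then smooth, so there is no symbol to exploit. On the unit circle in $\R^2$ one finds $K_\Gamma\gamma(x)=-\frac1{8\pi}\,x\cdot\int_\Gamma\gamma(y)y\dS$, which is the normal velocity of a translation, whatever $\gamma$ is. See~\cite{Cro24} for exact solutions describing the Marangoni migration of a planar inviscid bubble.
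\item We do not know whether positive tensions suffice to join any two isotopic bubbles of equal volume when large detours are allowed. We have not treated unequal viscosities either. Their equality is used in Lemma~\ref{lem-bracket}, and in the fact that the functions $F_\theta$ do not depend on the bubble.
\end{itemize}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop-natural}}\label{app-natural}

Property (a) holds because all the constructions are geometric. Property (b) makes sense for maps into any Fr\'echet space. It holds for smooth functions of finitely many derivatives of $\ba$, and it is preserved by continuous multilinear operations and by composition with smooth functions. In particular it holds for $X=X_q$, $J=J_q$ and the normal $n$ of $\Gamma_q$. It therefore holds for the contribution of $R$, and for the part of the kernels away from the diagonal.

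Near the diagonal we work in a chart and put $z=x-y$. Let $g(b,z)$ be smooth in a finite-dimensional parameter $b$ and in $z\in\R^2\setminus\{0\}$. Assume that it is homogeneous in $z$ of integer degree $d\ge-2$, and odd if $d=-2$, in which case we take the principal value. If $\chi$ is a cutoff equal to $1$ near $0$, the Fourier transform of $\chi\,g(b,\cdot)$ is a classical symbol of order $-2-d$, depending smoothly on $b$. Substituting a smooth function $b(x,y)$ gives an amplitude, and the map from amplitudes to operators is linear and continuous. Hence, if $\ba\mapsto b$ satisfies (b), so does the operator with kernel $\chi(z)g(b(x,y),z)$, as an element of $\Psi^{-2-d}$. Its principal symbol is the Fourier transform of $g(b(x,x),\cdot)$.

By Taylor's formula, $r=X(x)-X(y)$ satisfies
\[
r=b_1(x,y)z,\qquad r\cdot n(x)=b_2(x,y)[z,z],\qquad r\cdot n(y)=b_3(x,y)[z,z].
\]
The coefficients $b_i$ satisfy (b), and $b_1$ is injective near the diagonal. The singular part of the kernel~\eqref{kernel} is thus a sum of two terms of the above type, of degrees $-1$ and $1$. This proves the assertion on $\cK$. In the same way, the kernels $E(r)$ and $\nabla E(r)$ define families satisfying (b) in $\Psi^{-1}$ and $\Psi^0$.

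To study $A$, write $\cK(q)\gamma=N\cdot S_X\mathbf f$, where
\[
N=Jn,\qquad\mathbf f=J(\gamma\kappa n+\nabla_{\Gamma_q}\gamma),\qquad S_X\mathbf f(x)=\int_MG(X(x),X(y))\mathbf f(y)\dS(y).
\]
Let a dot denote the derivative with respect to $q$ in the direction $h$. Then $\dot X=h\,\partial_s$, where $\partial_s$ is the coordinate vector field, which satisfies $N\cdot\partial_s=1$. We have
\[
Ah=\dot N\cdot u+N\cdot\dot S_X\mathbf f+N\cdot S_X\dot{\mathbf f}.
\]
The first term is a differential operator in $h$. The first-order part of $\dot N$ is $(\partial_s\cdot\nabla_{\Gamma_q}h)N-\nabla_{\Gamma_q}h$. So the first-order part of $\dot N\cdot u$ is $-(u-(N\cdot u)\partial_s)\cdot\nabla_{\Gamma_q}h=-\mathrm dh(U)$.

In the second term, the singular part of the kernel of $\dot S_X$ is $(\dot X(x)-\dot X(y))\cdot\nabla E(r)$. Splitting the integral into two principal values shows that this term has order $0$ in $h$.

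In the third term, $\dot{\mathbf f}$ is a differential operator in $h$ with second-order part $\gamma(\Delta_{\Gamma_q}h)n$. By~\eqref{symbolS}, this term has principal symbol $-\gamma|\xi|_{\Gamma_q}/4$.

All three terms are built from families satisfying (b) by continuous multilinear operations. This proves that $A$ is natural in $\Psi^1$, and gives~\eqref{symbolA}.\qed

\subsection{Proof of Lemma~\ref{lem-tame}}

Let $Z$ be a vector field on $M$. Differentiating property (a) along its flow gives, in $L^2$,
\[
Z(\mathcal T(\ba)f)=\mathcal T(\ba)Zf+D\mathcal T(\ba)[Z\ba]f .
\]
The same formula holds for $Z=\partial_t$, by the chain rule. It can be iterated, because the derivatives of $\mathcal T$ are natural. Fix finitely many vector fields spanning the tangent bundle of $M$, and add $\partial_t$ when working on $M_\tau$. If $Z^\alpha$ is a product of $s\ge1$ of them, then $[Z^\alpha,\mathcal T(\ba)]f$ is a finite sum of terms
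\[
D^j\mathcal T(\ba)[Z^{\alpha_1}\ba,\dots,Z^{\alpha_j}\ba]\,Z^{\alpha_0}f,\qquad j\ge1,\quad|\alpha_1|,\dots,|\alpha_j|\ge1,\quad\sum_{i=0}^j|\alpha_i|=s .
\]
By (b), the $L^2$ norm of such a term is at most $C\|f\|_{H^{d+|\alpha_0|}}\prod_{i\ge1}\|\ba\|_{C^{\ell_0+|\alpha_i|}}$. By compactness of $[0,\tau]$, a single $\ell_0$ works for all times. We restrict $\ba$ to a neighborhood in which $\|\ba\|_{C^{\ell_0+1}}$ is bounded. Since $|\alpha_0|+\sum_{i\ge1}(|\alpha_i|-1)\le s-1$, the interpolation inequalities yield
\begin{equation}\label{commutator}
\|[Z^\alpha,\mathcal T(\ba)]f\|_{L^2}\le C_s\big(\|f\|_{H^{s+d-1}}+\|\ba\|_{C^{s+\ell_0}}\|f\|_{H^d}\big),
\end{equation}
on $M$ as well as on $M_\tau$. Together with $\|\mathcal T(\ba)Z^\alpha f\|_{L^2}\le C\|f\|_{H^{s+d}}$ and the Sobolev embedding, this is a tame estimate. The expansion above also shows that $Z^\alpha(\mathcal T(\ba)f)$ is a smooth function of $(\ba,f)$ with values in $L^2$, for every $\alpha$. So the map is smooth with values in $C^\infty$. Its derivatives are sums of maps of the same form, hence they are tame too.\qed

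\subsection{Proof of Proposition~\ref{prop-wp}}

On the open set $\{|q|<\delta,\ \gamma>0\}$ of $C^\infty(M_T)^2$, consider the smooth tame map
\[
\mathcal P_0(q,\gamma)=\big(\partial_tq-\cK(q)\gamma,\ q(0),\ \gamma\big).
\]
Inverting its derivative amounts to solving $\partial_th-Ah=f$ with $h(0)=h_0$. By~\eqref{symbolA} and G\r{a}rding's inequality,
\begin{equation}\label{garding}
\langle Ah,h\rangle\le-c\|h\|_{H^{1/2}}^2+C\|h\|_{L^2}^2,
\end{equation}
with $c>0$, locally uniformly in $\ba=(\iota,q,\gamma)$. This linear parabolic problem therefore has a unique smooth solution, by the usual energy method. To obtain a tame estimate, set for $s\ge1$
\[
\mathcal E_s=\|h_0\|_{H^s(M)}+\|f\|_{H^s(M_T)}+\|\ba\|_{C^{s+\ell_0}(M_T)}\big(\|h_0\|_{H^1(M)}+\|f\|_{H^1(M_T)}\big).
\]
We apply spatial derivatives $Z^\alpha$ to the equation, and use~\eqref{garding} and~\eqref{commutator} with $d=1$. Gr\"onwall's lemma gives $\sup_t\|h(t)\|_{H^s(M)}\le C_s\mathcal E_s$, first for $s=1$ and then for all $s$. The equation then gives $\|h\|_{H^1(M_T)}\le C\mathcal E_1$. For a space-time derivative $Z^\alpha$ of order $s-1$ we write
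\[
\partial_tZ^\alpha h=AZ^\alpha h+[Z^\alpha,A]h+Z^\alpha f .
\]
By~\eqref{commutator}, and by induction on $s$ and on the number of time derivatives, we get $\|h\|_{H^s(M_T)}\le C_s\mathcal E_s$. The family of inverses is thus tame, and the same estimate applied to differences shows that it is continuous. It is then smooth tame by~\cite[Part~II, Theorem~3.1.1]{Ham82a}. By Theorem~\ref{th-NM}, $\mathcal P_0$ is locally invertible.

For existence we follow the argument of~\cite[Section~5]{Ham82b}. Equation~\eqref{chartsys} and the condition $q(0)=0$ determine a formal Taylor series in $t$. Borel's lemma gives a smooth function $\bar q$ having this series, with $|\bar q|<\delta$. The error $\bar f=\partial_t\bar q-\cK(\bar q)\gamma$ vanishes to infinite order at $t=0$, and we extend it by zero to negative times. Its translates $\bar f(\cdot-\tau)$ converge to $\bar f$ in $C^\infty(M_T)$ as $\tau\to0^+$. Hence, for small $\tau$, there is $q$ with $\mathcal P_0(q,\gamma)=(\bar f(\cdot-\tau),0,\gamma)$, and this $q$ solves~\eqref{chartsys} on $[0,\tau]$.

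The local invertibility of $\mathcal P_0$ on $M_\tau$, at this solution, gives existence and smooth dependence for nearby data. Finally, the difference $h$ of two solutions $q_1$ and $q_2$ satisfies $\partial_th=\int_0^1A(q_2+\lambda h,\gamma)h\,\mathrm d\lambda$. Uniqueness follows from~\eqref{garding} and Gr\"onwall's lemma.\qed

\end{document}
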